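\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\SM}{\textbf{SM}~}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Convolutional Neural Operators for fluids and waves:\\
a square-root Reynolds number law and\\ an exponential price for equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

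\begin{document}
\maketitle

\begin{abstract}
Convolutional neural operators (CNOs) are universal, but universality does not say how large they must be for a given PDE. We determine this size, up to logarithmic factors, for strong solutions of the incompressible Navier--Stokes and Euler equations and of symmetric hyperbolic systems with quadratic nonlinearity. For data in a ball of $H^r$, viscosity $\nu$ and accuracy $\eps$, the smallest CNO that works at polylogarithmic precision has size $\min\{\nu^{-1/2},\eps^{-1/r}\}$, in every dimension $d\ge2$. The size is therefore polylogarithmic in $1/\eps$ at fixed viscosity, and it grows like the square root of the Reynolds number. The same law holds for U-Nets with finite filters, where the lower bound allows arbitrary weights and continuous activations. For CNOs, we show that the law is caused by translation equivariance. If the channels $\cos 2\pi x_i$ and $\sin 2\pi x_i$ are appended to the input, size $O(\log^7(1/\eps))$ suffices at every viscosity, including zero. Enforcing a symmetry that the solution operator itself possesses can thus cost exponentially many parameters.
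\end{abstract}

\section{Introduction.}

Operator learning replaces the solution operator of a partial differential equation (PDE) by a trained network. Raoni\'c et al.\ \cite{CNO} adapted the U-Net \cite{UNet} to this task. Their \emph{convolutional neural operator} (CNO) combines small kernels with a hierarchy of bandlimited spaces. It is free of aliasing \cite{ReNO} and commutes with all translations. They proved a universality theorem without rates and reported excellent results for transport, wave and Navier--Stokes problems. They also expressed the belief that CNOs approximate a large class of PDEs without a curse of dimensionality.

For nonlinear evolution equations with Sobolev data, the standard size bounds for neural operators come from emulating a numerical scheme and are algebraic in the accuracy \cite{KLM,DRM,CSW,Schaeffer}. Lower bounds usually concern a whole class of operators \cite{LS,Schaeffer}, or architectures with a linear decoder \cite{LMHM}. These results do not tell us how large a CNO must be for one given equation. Nor do they tell us what its two design principles are worth. Does a hierarchy of scales remove the Courant--Friedrichs--Lewy (CFL) restriction on local schemes? Is exact equivariance free when the target is equivariant? We answer these questions, with the following contributions.

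\begin{itemize}
\item We construct CNOs of size $W=\min\{\nu^{-1/2},\eps^{-1/r}\}$, up to logarithms, for a class of PDEs that contains the Navier--Stokes, Euler, transport and wave equations. The exponents do not involve the dimension, and the size is $O(\log^7(1/\eps))$ at fixed $\nu>0$.
\item We prove the matching lower bound, at polylogarithmic precision, for CNOs with ideal and hence nonlocal sinc filters.
\item We prove a \emph{CFL condition for multiscale networks}. Any network with finite filters, $n$ channels in total and depth $L$ needs $nL^{d-1}\gtrsim W^d$, whatever its grids, weights and skip connections.
\item We prove that $2d$ Fourier features reduce the size of an ideal CNO to $O(\log^7(1/\eps))$, uniformly in $\nu\ge0$. For the Euler equations, this separates equivariant from non-equivariant CNOs exponentially.
\end{itemize}
Thus, the size of a CNO is set by the number of wavelengths over which the PDE transports information.

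\section{Convolutional Neural Operators.}\label{sec:2}

\paragraph{Setting.} Let $d\ge2$ and $\T^d=\R^d/\Z^d$. We write $\|\cdot\|$ for the $L^2$ norm, $\jb k=(1+|k|^2)^{1/2}$ and $\|f\|_{H^s}^2=\sum_k\jb k^{2s}|\hat f(k)|^2$. For $\nu\in[0,1]$ and $u(t):\T^d\to\R^p$, consider
\begin{equation}\label{eq:pde}
\partial_tu+\Pi\big(A(u)\cdot\nabla u\big)=\nu\Delta u,\qquad u(0)=u_0=\Pi u_0,\qquad A(a)\cdot\nabla v:=\sum_{i=1}^dA_i(a)\partial_iv,
\end{equation}
in one of two cases:
\begin{itemize}
\item[(NS)] $p=d$, $A_i(u)=u_iI$, and $\Pi$ is the Leray projection onto divergence-free fields;
\item[(H)] $\Pi=I$, and each $A_i$ is an affine map from $\R^p$ to the symmetric $p\times p$ matrices.
\end{itemize}
Fix $r>d/2+1$ and $B,T>0$. The data set is $\cX=\{u_0=\Pi u_0:\|u_0\|_{H^r}\le B\}$ and the target is $\cG^\dagger:u_0\mapsto u(T)$. We make two assumptions.
\begin{itemize}
\item[(A1)] Each $u_0\in\cX$ has a solution in $C([0,T];H^r)$ with $\sup_t\|u(t)\|_{H^r}\le M$.
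\item[(A2)] For some $i$ and some constant state $|\bar u|\le B/2$, the matrix $A_i(\bar u)$ has an eigenvalue $U$ with $UT\notin\Z$.
\end{itemize}
By classical theory \cite{Kato,MB}, (A1) holds with one $M$ for all $\nu\in[0,1]$ if $BT$ is small. It holds in this way for every $T$ if the system is linear, and in case (NS) if $d=2$.

Assumption (A2) is used only for lower bounds, and it holds for every nonlinear system. Indeed, if it fails, the eigenvalues of $A_i(\bar u)$ are constant on a ball. Then so is $\operatorname{tr}A_i(\bar u)^2$, which forces $A_i$ to be constant. For a linear system with $A\ne0$ it excludes a discrete set of times, such as those at which transport has gone exactly around the torus.

Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $d,p,r,A,B,M,T$. They \emph{never depend on $\nu$ or $\eps$}. For $\eps\in(0,1)$ we put
\[
W=\min\{\nu^{-1/2},\eps^{-1/r}\},\qquad \ell=\log(e/\eps).
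\]

\paragraph{Definition of CNO.} For an integer $w\ge1$, let $\cB_w$ be the space of trigonometric polynomials with frequencies $|k|_\infty<w$. The orthogonal projection $P_w$ onto $\cB_w$ is the ideal sinc filter. Let $\sigma(t)=\max\{t,\alpha t\}$ be a leaky ReLU, with $\alpha\in[0,1)$ fixed once and for all.

A CNO is a finite sequence of scalar channels $v_i\in\cB_{w_i}$. The first $p$ are the projected components of $u_0$. Each later channel is a convolution, a resampling or an activation of earlier ones:
\begin{equation}\label{eq:gates}
v_i=\beta_i+\sum_{j<i}\sum_{z\in\{-1,0,1\}^d}k_{ijz}\,v_j\Big(\cdot-\frac z{2w_i}\Big),\qquad v_i=P_{w_i}v_j,\qquad v_i=P_{w_i}\sigma(v_j).
\end{equation}
In the first and third operations, $w_j=w_i$. The output consists of $p$ designated channels. The \emph{size} is the number of channels plus the number of nonzero weights $k_{ijz},\beta_i$.

These are the elementary operators of \cite[Section 2]{CNO}, with arbitrary skip connections. Since $\sigma(v)-\sigma(-v)=(1+\alpha)v$, grouping them into the three-part layers used there changes the size by a constant factor. Every CNO commutes with translations.

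\paragraph{Precision.} In a \emph{$b$-bit execution} of a CNO, each channel is changed, as soon as it is computed, by an arbitrary element of $\cB_{w_i}$ of norm at most $2^{-b}$. We call a CNO \emph{$(\eps,b)$-accurate} if its weights and bands are at most $2^b$ in modulus and, for each $u_0\in\cX$, every $b$-bit execution has channels of norm at most $2^b$ and an output within $\eps$ of $\cG^\dagger(u_0)$ in $L^2$.

\paragraph{Fourier Features.} A \emph{CNO with Fourier features} also receives the input channels $\cos2\pi x_i$ and $\sin2\pi x_i$, $1\le i\le d$. Such channels appear in \cite[Theorem B.2]{CNO} for PDEs with space-dependent sources. That theorem does not need them when, as here, the PDE is translation invariant.

\paragraph{Local Networks.} Implementations replace $P_w$ by filters with finitely many taps. To cover them, let $\Gamma_w\subset\T^d$ be the grid of spacing $1/(2w)$. A \emph{local network of reach $\kappa\ge1$} is a sequence of $n$ scalar channels $v_i:\Gamma_{w_i}\to\R$. The first $p$ are samples of $u_0$. Each later channel has a set of earlier channels as parents, and $v_i(x)$ is an arbitrary continuous function of the parent values $v_j(y)$ with
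\[
|x-y|_\infty\le\kappa/\min\{w_i,w_j\}.
\]
This function may depend on $i$ and on $x$. The output is the trigonometric interpolant of $p$ designated channels. The \emph{depth} $L$ is the largest number of channels in a chain of parents.

The definition includes the windowed-sinc implementation in \cite{CNO}, strided convolutions, local and global pooling, attention within windows, and positional encodings. A \emph{plain U-Net} is a local network made only of the convolutions in \eqref{eq:gates}, pointwise $\sigma$, subsampling by two and zero insertion by two. Its size is counted as for a CNO.

\section{The Size of CNOs.}\label{sec:3}

Our first result is the upper bound.

\begin{theorem}\label{thm:upper}
There is an $(\eps,b)$-accurate CNO, with $b\le C\ell^5$ and with weights and bands at most $(e/\eps)^C$, of size at most
\[
C\,(\ell^5W+\ell^7).
\]
There is also a plain U-Net of this size with error at most $\eps$ on $\cX$.
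\end{theorem}

The proof, in \SM\ref{app:upper}, uses the descent from fine to coarse bands as time. At time $t$, only frequencies up to about $\min\{\eps^{-1/r},(\nu t)^{-1/2}\}$ matter. An explicit scheme of high order on this shrinking band reaches time $T$ in about $W$ steps.

A wave of frequency $K$ survives until time $T$ if $\nu K^2\lesssim1$, and it can be seen at accuracy $\eps$ if $K^{-r}\gtrsim\eps$. Hence $W$ is the largest frequency that must be carried over a distance of order one. The next two theorems, proved in \SM\ref{app:lower}, show that coarse scales offer no shortcut.

\begin{theorem}\label{thm:ideal}
Every $(\eps,b)$-accurate CNO with largest band $w_{\max}$ has size at least
\[
\frac{c\,W}{(b+\ell)\log(2w_{\max})}\ \ge\ \frac{c'\,W}{(b+\ell)^2}.
\]
In exact arithmetic, every CNO with error at most $\eps$ on $\cX$, and with weights and bands at most $(e/\eps)^q$, has size at least $c_q\sqrt W/\ell$.
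\end{theorem}

For finite filters, no condition on weights or precision is needed.

\begin{theorem}\label{thm:local}
\emph{(a)} Every local network with error at most $\eps$ on $\cX$ satisfies
\[
nL^{d-1}\ge c\,(W/\kappa)^d,\qquad\text{and in particular}\qquad n\ge c'\,W/\kappa.
\]
\emph{(b)} There is a probability measure on $\cX$, independent of the network, with the following property. Let the node functions be merely measurable, and let every node, including the input samples, be quantized to at most $2^b$ values, $b\ge1$. If $b\,nL^{d-1}\le c(W/\kappa)^d$, then the error exceeds $\eps$ with probability at least $1-2^{-cW^d}$.
\end{theorem}

Theorem \ref{thm:ideal} relies on equivariance, and Theorem \ref{thm:local} relies on finite filters. When both are given up, the barrier disappears.

\begin{theorem}\label{thm:features}
For every $\nu\in[0,1]$ satisfying \emph{(A1)}, there is an $(\eps,b)$-accurate CNO with Fourier features that has size at most $C\ell^7$ and $b\le C\ell^8$.
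\end{theorem}

The mechanism is already visible for transport in $d=2$. With $D_N(t)=\sum_{|j|<N}e^{2\pi ijt}$, every $f\in\cB_N$ satisfies
\[
f(x_1-s,x_2)=P_N\Big[D_N(x_1-s-2Nx_2)\int_0^1D_N(y-2Nx_2)f(y,x_2)\,dy\Big].
\]
The kernels are generated from the Fourier features by $O(\log N)$ products, and the integral is a composition of modulated sinc filters. The second coordinate serves as workspace. An equivariant network has no such workspace on data that depend on $x_1$ alone. In \SM\ref{app:features} we extend this identity to matrix multiplication, and then solve \eqref{eq:pde} in parallel in time.

\section{Consequences for Benchmark PDEs.}

Table \ref{tab:1} collects the results. They apply to periodic versions, with Sobolev data, of four of the equations tested in \cite{CNO}.

\begin{table}[htbp]
\centering
\caption{Smallest size, up to powers of $\ell$. Both CNO rows use the same precision $b=\lceil C\ell^8\rceil$. For local networks, $\kappa$ is fixed and size means the number of channels.}\label{tab:1}
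\smallskip
\begin{tabular}{lcc}
\toprule
& $\nu\ge\eps^{2/r}$ & $\nu\le\eps^{2/r}$\\
\midrule
CNO & $\nu^{-1/2}$ & $\eps^{-1/r}$\\
Local network, with or without positional encoding & $\nu^{-1/2}$ & $\eps^{-1/r}$\\
Local network of depth $\ell^{O(1)}$ (lower bound only) & $\nu^{-d/2}$ & $\eps^{-d/r}$\\
CNO with Fourier features & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Navier--Stokes Equations.} With $B$ and $T$ fixed, the Reynolds number is $\mathrm{Re}\sim1/\nu$. The optimal size grows like $\sqrt{\mathrm{Re}}$ until it saturates at the Euler value $\eps^{-1/r}$. In two dimensions this holds for every $B$ and $T$.

\paragraph{Transport and Wave Equations.} Transport with constant velocity is of type (H). So is the wave equation in the form $\partial_tq+c_s\operatorname{div}v=0$, $\partial_tv+c_s\nabla q=0$. The speeds and times used in \cite{CNO} give $UT=1/5$ and $UT=1/2$, so (A2) holds. These linear problems are therefore as hard for a CNO as the Euler equations. A U-Net of logarithmic depth has a global receptive field, yet it needs about $\eps^{-d/r}$ channels for them.

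\paragraph{Compressible Euler Equations.} For an isentropic gas with adiabatic exponent $\gamma>1$, write the sound speed as $c_s=\bar c+\frac{\gamma-1}2q$. The equations become
\[
\partial_tq+v\cdot\nabla q+c_s\operatorname{div}v=0,\qquad\partial_tv+v\cdot\nabla v+c_s\nabla q=0.
\]
This system is of type (H), so the results hold before shocks form.

\section{Discussion.}

\paragraph{Summary.} Up to logarithms, CNOs and U-Nets need size $\min\{\nu^{-1/2},\eps^{-1/r}\}$ for \eqref{eq:pde}. A hierarchy of scales makes diffusion and pressure cheap, but it does not reduce the cost of transport. For ideal CNOs, that cost is due to equivariance.

\paragraph{Comparison to Related Work.} Kovachki, Lanthaler and Mishra \cite{KLM} obtained algebraic size bounds for Fourier neural operators on the Navier--Stokes and Euler equations by emulating a spectral scheme. Emulation is also the strategy behind our upper bounds. The recent bounds for dissipative equations in \cite{CSW,Schaeffer} remain algebraic, because weights are spent on each Fourier mode. The lower bounds in \cite{Schaeffer} concern families of equations, whereas ours concern a single operator.

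The closest upper bound is that of Hei\ss, G\"uhring and Eigel \cite{HGE}, who solve the linear Darcy problem with polylogarithmically many weights by emulating multigrid with stacked U-Nets. Our treatment of the pressure uses the same V-cycle idea. Multiscale convolutional networks for linear pseudo-differential operators are analyzed in \cite{LSZ}. To our knowledge, matching bounds in $\eps$ and $\nu$ were not known for CNOs or U-Nets.

The relation between receptive fields and the CFL number was studied empirically in \cite{APE}. Cut arguments are classical for pyramid computers \cite{MS} and give depth--width trade-offs for graph networks \cite{Loukas}. The use of the Borsuk--Ulam theorem against continuous encoders follows \cite{DHM}. An exponential cost of symmetry is known for arithmetic circuits computing the determinant \cite{DW}. In proving Theorem \ref{thm:features} we use Kronecker substitution and inversion by repeated squaring, which are standard in parallel computation (compare \cite{PS,Csanky}), together with the classical iteration for quasilinear systems \cite{Kato}. Our analyticity estimate adapts the method of \cite{FT,LO}.

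\paragraph{Limitations and Future Work.} The powers of $\ell$ are not optimized, and we do not track the dependence on $T$ and $M$. Assumption (A1) excludes shocks, and uniformity in $\nu$ excludes developed turbulence. For ideal CNOs in exact arithmetic, a gap between $\sqrt W$ and $W$ remains. Theorem \ref{thm:upper} uses many U-shaped blocks, and a weight that is reused is counted each time. The network of Theorem \ref{thm:features} has bands as large as $e^{O(\ell^4)}$, so that theorem concerns size and does not give a fast algorithm. We do not address training.

\newpage
\appendix
\begin{center}
{\bf Supplementary Material}
\end{center}

\section{Auxiliary Results}

\subsection{Estimates for the PDE}

Put $\cF(u)=\nu\Delta u-\Pi(A(u)\cdot\nabla u)$. Since $r>d/2+1$, we have $r>2$ and
\begin{equation}\label{eq:wiener}
\sum_k\jb k|\hat f(k)|\le C\|f\|_{H^r}.
\end{equation}
The symmetry of the $A_i$ and an integration by parts give
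\begin{align}
|\langle A(a)\cdot\nabla v,v\rangle|&\le C\|\nabla a\|_\infty\|v\|^2,\label{eq:sym}\\
|\langle A(v)\cdot\nabla v-A(u)\cdot\nabla u,\,v-u\rangle|&\le C(\|\nabla u\|_\infty+\|\nabla v\|_\infty)\|v-u\|^2.\label{eq:onesided}
\end{align}
Let $u$ be a solution with datum in $\cX$, and let $\tilde u=\Pi\tilde u$ be bounded by $M$ in $H^r$. By \eqref{eq:onesided} and Gronwall's inequality,
\begin{equation}\label{eq:stab}
\|\tilde u(T)-u(T)\|\le C\|\tilde u(0)-u(0)\|+C\sup_t\|\partial_t\tilde u-\cF(\tilde u)\|.
\end{equation}

For $\tau\ge0$ let $\omega(k)=\jb k^re^{\tau\jb k}$. If $k=j+l$, then
\begin{equation}\label{eq:comm}
\begin{split}
|l|\,|\omega(k)-\omega(l)|\le{}&C\jb j\,\omega(l)+C\jb j^r\jb l\,e^{\tau\jb l}\\
&+C\tau\jb k^{1/2}e^{\tau\jb j+\tau\jb l}\big(\jb j\jb l^{r+1/2}+\jb j^{r+1/2}\jb l\big).
\end{split}
\end{equation}
To see this, write $\omega(k)-\omega(l)=(\jb k^r-\jb l^r)e^{\tau\jb l}+\jb k^r(e^{\tau\jb k}-e^{\tau\jb l})$. By the mean value theorem, the two differences are at most $C|j|(\jb j^{r-1}+\jb l^{r-1})$ and $\tau|j|e^{\tau\jb j+\tau\jb l}$ in modulus. Now use $\jb k^{r-1/2}\le C(\jb j^{r-1/2}+\jb l^{r-1/2})$. For $\tau=0$, \eqref{eq:wiener}, \eqref{eq:sym}, \eqref{eq:comm} and Young's convolution inequality give the classical bound
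\begin{equation}\label{eq:kato}
|\langle A(a)\cdot\nabla v,v\rangle_{H^r}|\le C\|a\|_{H^r}\|v\|_{H^r}^2.
\end{equation}

\begin{lemma}\label{lem:analytic}
Let $u$ be a solution with $u(0)\in\cX\cap\cB_{2N}$. There is $c_*\in(0,1]$ such that $\tau_*(t):=c_*(N^{-1}+\sqrt{\nu t})\le1$ and
\[
\|(I-P_K)u(t)\|_{H^r}\le Ce^{-\tau_*(t)K}\qquad(0\le t\le T,\ K\ge1).
\]
The constants do not depend on $N$ or $\nu$.
\end{lemma}

\begin{proof}
The datum is smooth, and smoothness persists while the $H^r$ norm is bounded. The Fourier--Galerkin approximations of this smooth solution converge to it in $C([0,T];H^r)$. We may therefore argue with these approximations, with $M+1$ in place of $M$, and pass to the limit. All sums are then finite.

Fix $t_*\in(0,T]$. Put $\tau(t)=e^{-\Lambda t}(N^{-1}+t\sqrt{\nu/t_*})$ and $y_s=\|\jb k^s\omega\hat u\|_{\ell^2}$. Apply the multiplier $\omega$ to the equation and test with $\omega u$. We bound $\langle A(u)\cdot\nabla\omega u,\omega u\rangle$ by \eqref{eq:sym}, and the commutator by \eqref{eq:comm}, Young's inequality and \eqref{eq:wiener}. The first two terms of \eqref{eq:comm} each contribute at most $C\|u\|_{H^r}y_0^2$. Hence
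\[
\tfrac12\tfrac d{dt}y_0^2\le(\dot\tau+C_1\tau y_0)\,y_{1/2}^2-\nu y_1^2+C_2y_0^2 .
\]
We have $\dot\tau\le-\Lambda\tau+\sqrt{\nu/t_*}$ and
\[
\sqrt{\nu/t_*}\,y_{1/2}^2\le\sqrt{\nu/t_*}\,y_0y_1\le\nu y_1^2+y_0^2/(4t_*).
\]
So $\dot y_0\le(C_2+\frac1{4t_*})y_0$ as long as $C_1y_0\le\Lambda$. Since $y_0(0)\le e^{1+2\sqrt d}B$, this gives $y_0\le Y:=e^{C_2T+2+2\sqrt d}B$ on $[0,t_*]$. The choice $\Lambda=2C_1Y$ closes the argument. Finally, $\tau(t_*)\ge e^{-\Lambda T}(N^{-1}+\sqrt{\nu t_*})$.
\end{proof}

\subsection{Rounding and products}

\begin{lemma}\label{lem:round}
Consider a CNO, or a part of one, of size $s$ and with weights at most $\Lambda\ge1$. On inputs of norm at most $R\ge1$, the channels of any $b$-bit execution have norm at most $R(2s\Lambda)^s$. They differ from the exact channels by at most $2^{-b}(2s\Lambda)^s$.
\end{lemma}

\begin{proof}
Shifts, $P_w$ and $\sigma$ are $1$-Lipschitz on $L^2$ and fix $0$. Each channel is a sum of at most $s$ weighted terms. Induct on the channels.
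\end{proof}

We treat CNOs and plain U-Nets together. Let $V_w=\cB_w$ for CNOs. For U-Nets let $V_w=\ell^2(\Gamma_w)$, with the normalized counting measure. In both cases $\cB_w\subset V_w$ isometrically, and $P_w$ also denotes the orthogonal projection in $V_w$. A Fourier multiplier supported in $|k|_\infty<w$ acts on $V_w$ through $P_w$. For $f,g\in V_w$, let $f\odot g$ be $P_w(fg)$ for CNOs and the pointwise product for U-Nets. Then
\[
\|f\|_\infty\le(2w)^{d/2}\|f\|,\qquad\|f\odot g\|\le(2w)^{d/2}\|f\|\|g\|.
\]

\begin{lemma}\label{lem:product}
Let $R\ge1$, $0<\delta<1/2$ and $\mu=\log(Rw/\delta)$. In either model, there is a network of size $O(\mu)$ that computes $f\odot g$ up to error $\delta$ whenever $\|f\|,\|g\|\le R$. Its weights are at most $Cw^dR^2$ and its bands are $e^{O(\mu)}$.
\end{lemma}

\begin{proof}
Let $R'=(2w)^{d/2}R$. Yarotsky's construction \cite[Propositions 2 and 3]{Yar} gives a ReLU network $\Phi$ of bounded width, bounded weights and depth $O(\mu)$ with $|\Phi(s,t)-st|\le\delta/(2R'^2)$ on $[-1,1]^2$. The ReLU is a linear combination of $\sigma$ and the identity. For U-Nets, take $R'^2\Phi(f/R',g/R')$.

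For CNOs, upsample to a band $\bar w$, run the same network with $P_{\bar w}\sigma$ in place of $\sigma$, and apply $P_w$. Every channel $h$ of the unprojected network is $e^{O(\mu)}$-Lipschitz in $x$, so $\|(I-P_{\bar w})h\|\le e^{O(\mu)}/\bar w$. Moreover,
\[
\|P_{\bar w}\sigma(\tilde h)-\sigma(h)\|\le\|\tilde h-h\|+\|(I-P_{\bar w})\sigma(h)\|.
\]
By induction over the layers, the two outputs differ by $e^{O(\mu)}/\bar w$. A suitable $\bar w=e^{O(\mu)}$ makes this at most $\delta/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper} of Main Text}\label{app:upper}

\subsection{Linear blocks}

In this section all bands are powers of two. At band $w$ put $\xi=\pi k/w$. Both $\sin^2(\xi_j/2)$ and $i\sin\xi_j$ are symbols of three-point kernels. For an integer $m\ge1$, consider the maximally flat filter
\[
\mathsf p(\xi)=\sum_{0\le j\le0.09m}\binom mj t^j(1-t)^{m-j},\qquad t=\sin^2(\xi/2),\quad\xi\in\R.
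\]
It takes values in $[0,1]$, and its coefficients as a polynomial in $t$ are at most $3^m$. Let $\bar{\mathsf p}$ equal $1$ for $|\xi|\le\pi/8$, equal $0$ for $|\xi|\ge\pi/4$, and equal $\mathsf p$ in between. Since $\sin^2(\pi/16)<0.04$ and $\sin^2(\pi/8)>0.14$, Hoeffding's inequality gives $|\mathsf p-\bar{\mathsf p}|\le e^{-m/200}$ on $[-\pi,\pi]$. Define the multipliers
\[
\chi_w(k)=\prod_{j=1}^d\bar{\mathsf p}(\pi k_j/w),\qquad Q_w=\chi_w\Pi .
\]
Both are self-adjoint contractions with range in $\cB_{w/4}$, and $\chi_w=I$ on $\cB_{w/8}$.

\begin{lemma}\label{lem:linear}
Let $w\ge4$. In either model, the following maps are approximated up to $Cw^Ce^{-cm}$ in operator norm by linear networks:
\begin{itemize}
\item[(i)] with size $O(m)$, the maps $\chi_w:V_w\to V_w$ and $\chi_w:V_w\to V_{w/2}$ and, on the subspace $\cB_{w/4}\subset V_w$, the derivatives $\partial_j$ and the inclusion into $V_{2w}$;
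\item[(ii)] with size $O(m^2\log w)$, the map $Q_w:V_w^p\to V_w^p$.
\end{itemize}
The networks have weights at most $Cw3^m$ and norm at most $Cw^C$ on the whole input space.
\end{lemma}

\begin{proof}
(i) Horner's rule evaluates $\prod_j\mathsf p(\xi_j)$ with size $O(m)$. Downsampling has norm at most $2^{d/2}$ and is exact on $\cB_{w/4}$. Upsampling is exact in a CNO. In a U-Net, zero insertion followed by multiplication by $2^d$ repeats the spectrum with period $2w$. On $\cB_{w/4}$, the filter $\chi_{2w}$ then keeps the original spectrum and removes its copies.

Let $s_j$ be the sum of the first $m$ terms of the power series of $\arcsin(\sin\xi_j)$ in $\sin\xi_j$. Then $|s_j|\le\pi/2$ everywhere, and $|s_j-\xi_j|\le C2^{-m}$ for $|\xi_j|\le\pi/4$. Also $is_j$ is a real polynomial in $i\sin\xi_j$. Since $\partial_j$ has symbol $2w\,i\xi_j$, this proves (i).

(ii) Only case (NS) needs an argument. The operator $Q_4=\chi_4$ is the mean, and for $w\ge8$,
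\[
Q_w=\Pi(\chi_w-\chi_{w/2})+Q_{w/2}\chi_w,\qquad\chi_{w/2}=\chi_{w/2}\chi_w .
\]
We compute $Q_{w/2}\chi_w$ and $\chi_{w/2}\chi_w$ at band $w/2$ and upsample the results. The symbol of $\chi_w-\chi_{w/2}$ is supported in $\pi/16\le|\xi|_\infty\le\pi/4$. On that set, the symbol $I-\xi\xi^\top/|\xi|^2$ of $\Pi$ is within $Ce^{-cm}$ of
\[
I-\frac{ss^\top}{3d}\sum_{j=0}^m\Big(1-\frac{|s|^2}{3d}\Big)^j,\qquad s=(s_1,\dots,s_d).
\]
This symbol has norm at most one for all $\xi$, because $|s|^2<3d$, and it is realized with size $O(m^2)$. The recursion has $O(\log w)$ levels. Each has a bounded number of blocks of bounded norm, so errors are amplified by at most $w^C$.
\end{proof}

\subsection{The construction}

\textbf{Step 1: a shrinking band.} Let $N$ be the least power of two with $N\ge C_0\eps^{-1/r}$. The large constant $C_0$ is chosen in Step 4, and no error constant depends on it. Put $\lambda=(r+2)\log N$, and let $m$ be a sufficiently large constant multiple of $\log N$.

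Given $u_0\in\cX$, let $u$ be the solution with datum $\chi_{8N}u_0\in\cX\cap\cB_{2N}$. By \eqref{eq:stab},
\begin{equation}\label{eq:trunc}
\|u(T)-\cG^\dagger(u_0)\|\le CN^{-r}.
\end{equation}
Start from $t_0=0$. Let $w_n$ be the least power of two with $w_n\ge16\lambda/\tau_*(t_n)$, and put
\[
t_{n+1}=\min\Big\{T,\ t_n+\frac{\gamma}{w_n+\nu w_n^2}\Big\},
\]
where the constant $\gamma\in(0,1]$ is fixed in Step 3. The $w_n$ are nonincreasing, and $8N\le w_0\le C\lambda N$. Lemma \ref{lem:analytic} gives
\begin{equation}\label{eq:tail}
\|(I-P_{w_n/16})u(t)\|_{H^r}\le Ce^{-\lambda}\qquad(t_n\le t\le T).
\end{equation}
Since $\sqrt{\nu(t_{n+1}-t_n)}\le1/w_n\le\tau_*(t_n)$, we have $\tau_*(t_{n+1})\le2\tau_*(t_n)$. Each step except possibly the last therefore contributes at least $c\gamma$ to the integral below, and the number of steps satisfies
\begin{equation}\label{eq:steps}
n_*\le1+C\int_0^T\Big(\frac\lambda{\tau_*}+\frac{\nu\lambda^2}{\tau_*^2}\Big)dt\le C\big(\lambda\min\{N,\nu^{-1/2}\}+\lambda^3\big).
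\end{equation}

\textbf{Step 2: the filtered equation.} Fix $n$ and write $w=w_n$, $Q=Q_w$, $h=t_{n+1}-t_n$ and $z(t)=P_wu(t)$. On $V_w^p$ define
\[
F(v)=Q\big[\nu\Delta Qv-A(Qv)\cdot\nabla Qv\big].
\]
The bracket lies in $\cB_{w/2}$, so it is not aliased in either model. The maps $F$ and $\cF$ agree at $P_{w/16}u$. Both are Lipschitz from bounded sets of $H^r$ to $L^2$, uniformly in $w$ and $\nu$. Since $F(z)=P_wF(u)$, \eqref{eq:tail} yields
\[
\|\dot z-F(z)\|=\|P_w(\cF(u)-F(u))\|\le Ce^{-\lambda}\qquad(t\ge t_n).
\]
Put $\theta=w_0^{-1-d/2}$. If $\|v-z\|\le\theta$, then $\|\nabla Qv\|_\infty\le C$ by \eqref{eq:wiener} and Bernstein's inequality. In that case \eqref{eq:onesided} gives $\langle F(v)-F(z),v-z\rangle\le C\|v-z\|^2$. Thus a solution of $\dot v=F(v)$ satisfies
\begin{equation}\label{eq:flow}
\|v(t)-z(t)\|\le e^{Ch}\|v(t_n)-z(t_n)\|+Ce^{-\lambda}\qquad(t_n\le t\le t_{n+1}),
\end{equation}
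provided the right-hand side is less than $\theta$.

\textbf{Step 3: one time step.} Let $|v|_*=\max\{\|v\|,\sum_k|\widehat{P_wv}(k)|\}$, so that $\|v\|\le|v|_*\le(2w)^{d/2}\|v\|$. Write $F(v)=\mathsf Lv+\mathsf B(v,v)$, with $\mathsf L$ linear and $\mathsf B$ bilinear. Their norms with respect to $|\cdot|_*$ satisfy $|\mathsf L|\le C(w+\nu w^2)$ and $|\mathsf B|\le Cw$. If $\|v-z(t_n)\|\le\theta$, then $|v|_*\le M'$ for a constant $M'\ge2$. Choose $\gamma$ so that $h(|\mathsf L|+3M'|\mathsf B|)\le1/2$.

The time-$h$ flow of $F$ maps $v$ to its Taylor series $\sum_ja_j$, where
\begin{equation}\label{eq:taylor}
a_0=v,\qquad a_{j+1}=\frac h{j+1}\Big(\mathsf La_j+\sum_{i=0}^j\mathsf B(a_i,a_{j-i})\Big).
\end{equation}
By induction, $|a_j|_*\le M'2^{-j}$. Suppose that each step of \eqref{eq:taylor} is evaluated with an error at most $\eta\le1$ in $|\cdot|_*$. Then the computed terms satisfy $|\tilde a_j-a_j|_*\le2\eta$, again by induction, because
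\[
h\big(2\eta|\mathsf L|+2\eta(2M'+2\eta)|\mathsf B|\big)+\eta\le2\eta .
\]
With $J=\lceil2\lambda\rceil$ and $\eta=e^{-\lambda}/J$, the sum $\sum_{j\le J}\tilde a_j$ is within $Ce^{-\lambda}$ of the flow.

We compute $Q\tilde a_j$ and its derivatives once for each $j$. The recursion then uses $O(J)$ blocks from Lemma \ref{lem:linear} and $O(J^2)$ products from Lemma \ref{lem:product}. Each step of \eqref{eq:taylor} is a sum of compositions of boundedly many blocks, whose inputs and Lipschitz constants are $N^{O(1)}$. Blocks of accuracy $N^{-C}$ therefore suffice, and this fixes $m$. One time step has size $O(\ell^4)$, with weights and bands $N^{O(1)}$.

\textbf{Step 4: conclusion.} The network reads $u_0$ at band $8N$, applies $\chi_{8N}$ and upsamples to $w_0$. The result is within $CN^{-r}$ of $u(0)$. For U-Nets this uses the standard aliasing bound $\|f-P_wf\|_{\ell^2(\Gamma_w)}\le Cw^{-r}\|f\|_{H^r}$.

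The network then performs the time steps. When the band has to drop at time $t_{n+1}$, it applies $\chi_w:V_w\to V_{w/2}$ as often as needed. By \eqref{eq:tail},
\[
\|\chi_wv-P_{w/2}u(t_{n+1})\|\le\|v-P_wu(t_{n+1})\|+Ce^{-\lambda},
\]
and there are at most $\log_2w_0$ such blocks in total. By \eqref{eq:steps}, the number of time steps and band changes is at most $CN^2$, while $e^{-\lambda}=N^{-r-2}$. Induction with \eqref{eq:flow} shows that the error never exceeds $C_3N^{-r}$. The proviso in \eqref{eq:flow} holds throughout, since $r>1+d/2$ implies $C_3N^{-r}<\theta$ when $C_0$ is large.

Trigonometric interpolation is a contraction that fixes $\cB_w$. By \eqref{eq:trunc} and \eqref{eq:tail}, the output error in both models is at most $CN^{-r}\le\eps$ for large $C_0$. By \eqref{eq:steps}, the size is $O(\ell^5W+\ell^7)$.

Finally, apply Lemma \ref{lem:round} separately to the initialization, to each time step and to each band change. Each has size $O(\ell^4)$, weights $e^{O(\ell)}$ and a bounded input. For $b=\lceil C\ell^5\rceil$, its channels are bounded by $2^b$, and rounding changes its output by at most $e^{-\lambda}$. The induction absorbs this term, so the CNO is $(\eps,b)$-accurate.\qed

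\section{Proofs of Theorems \ref{thm:ideal} and \ref{thm:local} of Main Text}\label{app:lower}

We may assume that $W$ exceeds any given constant, since otherwise the claims are trivial or vacuous for small $c$. We use the Borsuk--Ulam theorem in this form: a continuous map from a sphere centered at $0$ in a Euclidean space $E$ to $\R^m$, with $m<\dim E$, takes equal values at some pair $\pm g$.

\subsection{Waves that must be transported}

Relabel the axes so that $i=1$ in (A2), and let $A_1(\bar u)\zeta=U\zeta$ with $|\zeta|=1$. Write $|x_1|$ for the distance from $x_1$ to $\Z$. Put
\[
\rho=\dist(UT,\Z),\qquad a=\rho^2/64,\qquad\Omega_0=\{|x_1|\le a\},\qquad\Omega_1=\{|x_1-UT|\le2a\}.
\]

\begin{lemma}\label{lem:waves}
There are linear spaces $E$ and $E'$ of smooth functions supported in $\Omega_0$, with $\dim E\ge cW^d$ and $\dim E'\ge cW$, where the elements of $E'$ depend only on $x_1$. In either space, the following holds for all $g,g'$ of norm at most $40\eps$. First, $\bar u+g\in\cX$. Second, if $\|g-g'\|\ge20\eps$, and $y,y'$ are within $\eps$ of $\cG^\dagger(\bar u+g)$ and $\cG^\dagger(\bar u+g')$ respectively, then
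\[
\|y-y'\|_{L^2(\Omega_1)}\ge14\eps\qquad\text{and}\qquad\|y-y'\|_{L^2(\Omega_1)}>\tfrac12\|y-y'\|.
\]
\end{lemma}

\begin{proof}
Let $K=\lfloor c_0W\rfloor$ and fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. Let $G$ range over the span of the functions $\psi(Kx-j)$ whose cells $(j+(0,1)^d)/K$ lie in $\Omega_0$. Let $E$ consist of the functions
\[
g=\partial_1G\,\zeta\quad\text{in case (H)},\qquad g=(\partial_2G,-\partial_1G,0,\dots,0)\quad\text{in case (NS)}.
\]
Define $E'$ in the same way, with a profile $\psi\in C_c^\infty((0,1))$ that depends on $x_1$ only. The dimensions are as claimed. Disjointness of the supports and interpolation give $\|g\|_{H^s}\le C_sK^s\|g\|$ for $s\ge0$.

Let $v$ solve $\partial_tv+A(\bar u)\cdot\nabla v=0$ with $v(0)=g$. This linear flow preserves all $H^s$ norms and the constraint $v=\Pi v$. We claim that $\psi$ can be chosen so that
\begin{equation}\label{eq:arrive}
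\|v(T)\|_{L^2(\Omega_1)}\ge0.9\|g\|.
\end{equation}
In case (NS) the flow is a translation, and the claim is clear. In case (H), write $A_j=A_j(\bar u)$ and $\nabla'=(\partial_2,\dots,\partial_d)$. Then $v=\partial_1V$, where $V$ is the solution with datum $G\zeta$. The operators $\nabla'$ and
\[
\mathsf D=A\cdot\nabla-U\partial_1=(A_1-U)\partial_1+\sum_{j\ge2}A_j\partial_j
\]
commute with the flow. Since $(A_1-U)\zeta=0$, both $\|\mathsf DV(t)\|$ and $\|\nabla'V(t)\|$ are at most $C\|\nabla'G\|$. Hence $\|(A_1-U)v(t)\|\le C\|\nabla'G\|$. Let $\vartheta:\T\to[0,1]$ be smooth, equal to $0$ for $|x_1|\le a$ and to $1$ for $|x_1|\ge2a$. Then
\[
\frac d{dt}\int\vartheta(x_1-Ut)|v|^2=\int\vartheta'(x_1-Ut)\,v\cdot(A_1-U)v\le C\,\frac{\|\nabla'\psi\|}{\|\partial_1\psi\|}\,\|g\|^2 .
\]
The quotient vanishes for $E'$. For $E$, it is as small as we like if $\psi$ oscillates fast enough in $x_1$. The integral on the left vanishes at $t=0$, so \eqref{eq:arrive} follows.

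Now let $\|g\|\le40\eps$. As $\eps W^r\le1$ and $\nu W^2\le1$, we have $\|g\|_{H^r}\le Cc_0^r$ and
\[
\|\partial_tv-\cF(\bar u+v)\|\le C\|\nabla v\|_\infty\|v\|+\nu\|\Delta v\|\le C(c_0^r+c_0^2)\eps .
\]
For small $c_0$, we get $\bar u+g\in\cX$, and \eqref{eq:stab} gives $\|\cG^\dagger(\bar u+g)-\bar u-v(T)\|\le\eps$. Put $s=\|g-g'\|\ge20\eps$. Then $y-y'$ is within $4\eps\le s/5$ of the linear evolution of $g-g'$. Hence $\|y-y'\|\le1.2s$ and, by \eqref{eq:arrive}, $\|y-y'\|_{L^2(\Omega_1)}\ge0.7s$.
\end{proof}

\subsection{Ideal filters}

On the circle, a sinc filter passes little information out of the interval $I=[-a,a]$.

\begin{lemma}\label{lem:rank}
Let $Hf=(P_wf)(\cdot-z)$ on $L^2(\T)$, with $|z|\le1/(2w)$, and let $0<\delta<1/2$. Then $\mathbf 1_{I^c}H\mathbf 1_I$ is within $\delta$, in operator norm, of an operator from $L^2(I)$ to $L^2(I^c)$ of rank at most $C\log(2w)\log(w/\delta)$.
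\end{lemma}

\begin{proof}
The kernel is $D_w(x-z-y)$, where $D_w(t)=\sin((2w-1)\pi t)/\sin(\pi t)$. Split $I$ into two end intervals of length at most $2/w$, and $O(\log 2w)$ further intervals $J$ with $|J|\le h\le\dist(J,I^c)$ for some $h=2^j/w$, $j\ge1$. On each interval we use a Taylor expansion in $y$, with $m$ terms, about the midpoint.

On an end interval, we expand $D_w$ itself. Since $|D_w^{(m)}|\le2w(2\pi w)^m$, the error is at most $2w(2\pi)^m/m!\le Cw2^{-m}$.

On an interval $J$, the numerator is a kernel of rank two, and we expand $1/\sin\pi(x-z-y)$. For $x\in I^c$, its poles are real and at distance at least $3h/4$ from $J$. It is therefore holomorphic and bounded by $Cw$ on the disc of radius $|J|/2+h/2\ge|J|$ about the midpoint. The error is again at most $Cw2^{-m}$.

The resulting kernel has rank $O(m\log2w)$. Take $m=\lceil C\log(w/\delta)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ideal}]
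Let the size be $S$. We may assume $S\le W$.

\textbf{Step 1: reduction to the circle.} Take $u_0=\bar u+g$ with $g\in E'$ and $\|g\|=40\eps$. By equivariance, the operations \eqref{eq:gates} map functions of $x_1$ to functions of $x_1$. On such functions, every channel, including the input channels, has the form
\[
F_i(v)=\beta_i+\sum k\,H\phi(v_j).
\]
Here $H$ is as in Lemma \ref{lem:rank} with $w=w_i$, $\phi$ is $\sigma$ or the identity, $|k|\le2^b$, and $v_j$ is an earlier channel or a component of $u_0$. The whole network has at most $S$ such terms. The formula defines an $S2^b$-Lipschitz map from tuples of $L^2$ functions, with the maximum of their norms, into $\cB_{w_i}$.

\textbf{Step 2: a low-rank execution.} In every term, replace the block $\mathbf 1_{I^c}H\mathbf 1_I$ by its approximation from Lemma \ref{lem:rank}, and leave the rest of $H$ unchanged. Call the resulting channels $\check v_i\in L^2(\T)$. Choose $\delta$ so that $\eta:=S2^b(2^b+1+B)\delta$ satisfies $(1+S2^b)\eta=2^{-b}\eps/p$. Then $\log(1/\delta)\le C(b+\ell)$.

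We claim that $\tilde v_i=P_{w_i}\check v_i$ is a $b$-bit execution and that $\|\check v_i-\tilde v_i\|\le\eta$. Suppose this holds before channel $i$. A partial execution can be completed, so the earlier channels satisfy $\|\check v_j\|\le2^b+1$. Therefore $\|\check v_i-F_i(\check v)\|\le\eta$. Since $F_i(\check v)\in\cB_{w_i}$, we get $\|\check v_i-\tilde v_i\|\le\eta$ and
\[
\|\tilde v_i-F_i(\tilde v)\|\le\eta+S2^b\eta\le2^{-b}.
\]
This proves the claim.

\textbf{Step 3: antipodal data.} Write each finite-rank operator in terms of linear functionals, and record the values that they take in the computation of $\check v$. This is a continuous map $g\mapsto\Theta(g)\in\R^m$, with
\[
m\le CS(b+\ell)\log(2w_{\max}).
\]
On $I^c$ the datum equals $\bar u$. By induction, $\Theta(g)$ determines every $\check v_i$ on $I^c$.

If $m<\dim E'$, there is $g$ with $\Theta(g)=\Theta(-g)$. The outputs of the two executions then differ by at most $2\sqrt p\,\eta\le2\eps$ in $L^2(\Omega_1)$. This contradicts Lemma \ref{lem:waves}. Hence $m\ge cW$, which is the first assertion.

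For the second, we may assume $\eps<1/2$ and $S\le W$. By Lemma \ref{lem:round}, the CNO is $(2\eps,b)$-accurate with $b\le C_qS\ell$. Since $\log(2w_{\max})\le C_q\ell$, the first assertion gives $S^2\ell^2\ge c_qW$.
\end{proof}

\subsection{Finite filters}

\begin{proof}[Proof of Theorem \ref{thm:local}]
\textbf{Step 1: a small cut.} Consider the directed graph whose nodes are the pairs $(i,x)$ with $x\in\Gamma_{w_i}$, and whose edges are the allowed dependencies. The \emph{sources} are the input nodes in $\Omega_0$. The \emph{sinks} are the output nodes with $|x_1|\ge\rho/2$.

A path from a source to a sink covers a distance of at least $\rho/4$. An edge between bands $w$ and $w'$ has length at most $\kappa(1/w+1/w')$. So the sum of $1/w$ over the nodes of the path is at least $\rho/(8\kappa)$.

Call a node \emph{coarse} if its band is at most $w_*=16\kappa L/\rho$. A path has at most $L$ nodes, so its coarse nodes contribute at least $\rho/(16\kappa)$ to this sum. On the other hand, the sum of $1/w$ over all coarse nodes of the network is
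\[
\sum_{i:\,w_i\le w_*}\frac{(2w_i)^d}{w_i}\le2^dn\,w_*^{d-1}.
\]
There are therefore at most
\[
m:=(32\kappa/\rho)^d\,nL^{d-1}
\]
node-disjoint paths from sources to sinks. By Menger's theorem, some set $Z$ of at most $m$ nodes meets every such path.

\textbf{Step 2: what the cut determines.} Let $g,g'\in E$ give the same values on $Z$ for the data $\bar u+g$ and $\bar u+g'$. By induction, the values agree at every node that cannot be reached from a source by a path avoiding $Z$. In particular, they agree at the sinks.

Let $f$ be a component of the difference $y-y'$ of the two outputs, and fix $x_2,\dots,x_d$. As a function of $x_1$, it is a trigonometric interpolant on $2w$ points,
\[
f(x_1)=\frac1{2w}\sum_tc_t\sin\big(2\pi w(x_1-t)\big)\cot\big(\pi(x_1-t)\big),\qquad\frac1{2w}\sum_t|c_t|^2\le2\|f\|_{L^2(\T)}^2,
\]
where $c_t=0$ for $|t|\ge\rho/2$. Points of $\Omega_1$ are at distance at least $\rho/4$ from the remaining $t$. On $\Omega_1$ we thus have
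\[
|f(x_1)|\le\frac{4\sqrt2}{\pi\rho}\|f\|_{L^2(\T)}\le\frac2\rho\|f\|_{L^2(\T)}.
\]
Since $\Omega_1$ has width $\rho^2/16$, integration gives $\|y-y'\|_{L^2(\Omega_1)}\le\frac12\|y-y'\|$. Lemma \ref{lem:waves} now implies:
\begin{itemize}
\item[($*$)] if $g,g'\in E$ have norm at most $40\eps$, give the same values on $Z$, and both have error at most $\eps$, then $\|g-g'\|<20\eps$.
\end{itemize}

\textbf{Step 3: conclusion.} In (a), the values on $Z$ depend continuously on $g$. If $|Z|<\dim E$, the Borsuk--Ulam theorem on the sphere $\|g\|=40\eps$ contradicts ($*$). So $m\ge cW^d$. The bound on $n$ follows from $L\le n$.

In (b), let $g$ be uniformly distributed in the ball of radius $40\eps$ in $E$. There are at most $2^{bm}$ possible values on $Z$. By ($*$), the data that give one such value and have error at most $\eps$ lie in a ball of radius $20\eps$. So the error is at most $\eps$ with probability at most $2^{bm-\dim E}$. For small $c$, the hypothesis gives $bm\le\frac12\dim E$.
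\end{proof}

\section{Proof of Theorem \ref{thm:features} of Main Text}\label{app:features}

In this section, $N$ is the least power of two with $N\ge C_0/\eps$, for a large constant $C_0$, and $K=N^4$.

\textbf{Step 1: a solver that is parallel in time.} Put $M_1=M+d^{r/2}$ and $\Pi_N=\Pi P_N$. For $\|a\|_{H^r}\le2M_1$ define
\[
\cL(a)=\Pi_N\big(\nu\Delta-A(a)\cdot\nabla\big)\Pi_N .
\]
This operator has norm at most $CN^2$ on both $L^2$ and $H^r$. Expand $\|v+h\cL(a)v\|^2$ in either norm and use \eqref{eq:sym} or \eqref{eq:kato}. For $h\le N^{-4}$, we obtain
\begin{equation}\label{eq:euler}
\|I+h\cL(a)\|\le1+C_1h\qquad\text{on $L^2$ and on $H^r$}.
\end{equation}
Moreover, $\|(\cL(a)-\cL(a'))z\|\le C_2\|a-a'\|$ when $\|z\|_{H^r}\le M$. Divide $[0,T]$ into a constant number of intervals of equal length $T_0\le1$, with $e^{C_1T_0}\le2$ and $4C_2T_0\le1$. Put $h=T_0/K$.

Let $u$ be the solution with datum $u_0$. Suppose that at the start $t_0$ of an interval we have $v_*\in\Pi\cB_N$ with $\|v_*-u(t_0)\|\le\eta$, where $N^{-1}\le\eta\le1$ and $\eta$ does not depend on $u_0$. Put $v_0=P_{N'}v_*$ with $N'=\lfloor\eta^{-1/r}\rfloor$. Then
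\[
\|v_0\|_{H^r}\le M+(dN'^2)^{r/2}\eta\le M_1,\qquad\|v_0-u(t_0)\|\le C\eta .
\]
Starting from $v_n^{0}=0$, define successive trajectories by
\begin{equation}\label{eq:picard}
v_0^{j+1}=v_0,\qquad v_{n+1}^{j+1}=\big(I+h\cL(v_n^{j})\big)v_n^{j+1}\qquad(0\le n<K).
\end{equation}
By \eqref{eq:euler}, all of them are bounded by $2M_1$ in $H^r$.

Let $z=P_Nu$ and $z_n=z(t_0+nh)$. We have $\|\dot z-\cL(z)z\|\le C\|u-z\|_{H^1}\le C/N$ and $\|\dot z\|\le C$. The map $z\mapsto\cL(z)z$ is $CN^2$-Lipschitz in $L^2$ along the trajectory. Hence
\[
z_{n+1}=(I+h\cL(z_n))z_n+h\varrho_n,\qquad\|\varrho_n\|\le C/N .
\]
The errors $e_n^j=v_n^j-z_n$ satisfy
\[
e_{n+1}^{j+1}=\big(I+h\cL(v_n^j)\big)e_n^{j+1}+h\big(\cL(v_n^j)-\cL(z_n)\big)z_n-h\varrho_n .
\]
It follows that $\max_n\|e_n^{j+1}\|\le\frac12\max_n\|e_n^j\|+C\eta$. After $\log_2N$ iterations, the endpoint is within $C_3\eta$ of $u(t_0+T_0)$. We begin with $v_*=P_Nu_0$ and $\eta=(1+B)/N$, and repeat on each interval. The final error is at most $C/N\le\eps/2$.

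Each iteration \eqref{eq:picard} takes only $O(\ell)$ matrix products. Let $\cM$ be the matrix that acts on trajectories in $\cB_N$ and has the blocks $I+h\cL(v_n^j)$ on its first subdiagonal. Then $\cM^{K+1}=0$, all powers of $\cM$ have norm at most $2$, and
\begin{equation}\label{eq:square}
(v_0^{j+1},\dots,v_K^{j+1})=\prod_{i=0}^{\log_2K}\big(I+\cM^{2^i}\big)\,(v_0,0,\dots,0).
\end{equation}

\textbf{Step 2: instructions.} We represent a complex trigonometric polynomial by two real channels. An \emph{instruction} is a linear combination of two signals, a complex conjugation, a product, or a projection $P_w$. The signals $1$ and $X_i=e^{2\pi\sqrt{-1}\,x_i}$ are given. This is the only place where the Fourier features enter.

Suppose that all exponents and bands are $N^{O(1)}$. Then each of the following takes $O(\ell)$ instructions.
\begin{itemize}
\item A monomial $Z=\prod_iX_i^{k_i}$ with $k\in\Z^d$, by conjugation and repeated squaring.
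\item A geometric sum $G_m=\sum_{0\le j<m}Z^j$, by $G_{2m}=(1+Z^m)G_m$ and $G_{m+1}=G_m+Z^m$.
\item The average $\E_if=\int_0^1f\,dx_i$ of $f\in\cB_w$. Indeed, $X_i^{1-w}P_w(X_i^{w-1}f)$ keeps exactly the modes of $f$ with $k_i\le0$. The opposite modulation keeps those with $k_i\ge0$, and we compose the two.
\end{itemize}

\textbf{Step 3: arrays.} Let $R=8K$, and put $[j]=\sum_{i=1}^Dj_iR^{i-1}$ for $j\in\Z^D$, where $D$ is bounded by a constant. This map is injective on $|j|_\infty<R/2$. We store an array $(a_j)$ supported in that range as the signal
\[
a(X_1)=\sum_ja_jX_1^{[j]}.
\]
Let $J$ be a box of multi-indices with sides $N^{O(1)}$. Let $\phi,\psi$ be affine maps with integer coefficients that send $J$ into the allowed ranges. The associated \emph{reindexing} maps $a$ to the array $c_i=\sum_{j\in J,\,\psi(j)=i}a_{\phi(j)}$. If $c$ has $D'$ indices, it is computed by
\[
c(X_2)=\E_1\Big[a(X_1)\sum_{j\in J}X_1^{-[\phi(j)]}X_2^{[\psi(j)]}\Big],\qquad c(X_1)=\E_2\Big[c(X_2)\sum_{|n|\le R^{D'}}(X_1X_2^{-1})^n\Big].
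\]
The exponents are affine in $j$, so the sum over $J$ is a monomial times a product of geometric sums. A reindexing thus takes $O(\ell)$ instructions.

The same holds for the tensor product of arrays $a$ and $a'$: reindex $a'$ by $j\mapsto(0,j)$, with one zero for each index of $a$, and multiply the two signals. Entrywise products and matrix products are reindexings of tensor products. We call all of these, and linear combinations, \emph{array operations}. The $p$ components of a field are kept in separate arrays.

To pass between $f\in\cB_N$ and the array of its Fourier coefficients, put
\[
\Xi=\prod_{i=2}^d\ \sum_{|j|<N}\big(X_1^{R^{i-1}}X_i^{-1}\big)^j .
\]
Comparing frequencies shows that
\[
\E_2\cdots\E_d[\Xi f]=\sum_k\hat f(k)X_1^{[k]},\qquad P_N\Big[\overline{\Xi}\,\sum_k\hat f(k)X_1^{[k]}\Big]=f .
\]

\textbf{Step 4: the solver as an array program.} Reindexing the scalar $1$ gives arrays of ones, identity matrices and shift matrices. It also gives the array $k\mapsto k_i$, because for $|k_i|<N$ there are $k_i+N+1$ pairs in $\{0,\dots,2N\}^2$ with sum $k_i+N$. In case (NS), squaring the matrix $I-kk^\top/(dN^2)$ $s$ times approximates the symbol $\Pi(k)$ up to $\exp(-2^s/(dN^2))$, for all $|k|_\infty<N$ at once. With $s=O(\ell)$, this error is smaller than the tolerance $\delta$ of Step 5, also in the norm of the stored signal.

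In the Fourier basis, the block of $\cL(v_n^j)$ at position $(k',k)$ is
\[
\Pi(k')\Big(-4\pi^2\nu|k|^2\delta_{k'k}I-2\pi\sqrt{-1}\,\sum_{i=1}^dk_i\,\widehat{A_i(v_n^j)}(k'-k)\Big)\Pi(k).
\]
Since $A_i$ is affine, $\cM$ is assembled from the array $\hat v_n^j(k)$ by a bounded number of array operations. Applying $P_{N'}$, inserting the initial value and extracting the endpoint are reindexings. By \eqref{eq:square}, the whole solver consists of $O(\ell^2)$ array operations, that is, of $O(\ell^3)$ instructions. All its coefficients, and the bands and norms of all its signals, are $N^{O(1)}$.

\textbf{Step 5: the program as a CNO.} Keep all signals in one band $w_*=N^{O(1)}$ that contains every spectrum in the exact program. Products may then be replaced by $f\odot g=P_{w_*}(fg)$. The other instructions are exact CNO operations.

Realize each product by Lemma \ref{lem:product}, with accuracy $\delta$. Every exact instruction is $N^{O(1)}$-Lipschitz within distance one of its exact arguments. By induction, the output changes by at most $N^{O(\ell^3)}\delta$. A suitable $\delta=e^{-O(\ell^4)}$ makes this, and all intermediate errors, at most $\eps/4$.

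Each product now has size $O(\ell^4)$. The CNO therefore has size $O(\ell^7)$, weights $e^{O(\ell)}$ and bands $e^{O(\ell^4)}$, and its error is at most $3\eps/4$. By Lemma \ref{lem:round}, it is $(\eps,b)$-accurate for some $b=O(\ell^8)$.\qed

\end{document}
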